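# On the largest subspace of weights with a common short Edgeworth expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted sums of $n$ i.i.d. random vectors in $\mathbb R^k$, with $k$ fixed, zero mean and unit covariance matrix. If the fifth absolute moment is finite and the third moments vanish, one Edgeworth correction, independent of the weights, is known to approximate these sums on convex sets with error $O(n^{-3/2})$ on average over the unit sphere. We construct a subspace of dimension of order $n^{2/5}$ on which this bound holds for every unit vector of weights, with no condition on the third moments. For a bound uniform over distributions with bounded fifth moment, the order $n^{2/5}$ cannot be increased, whatever weight-independent approximation is used. With six moments the exact order is $n^{1/2}$.

## 1. Introduction and Main Results

Throughout, $X,X_1,\dots,X_n$ are independent random vectors in $\mathbb R^k$ with a common distribution such that $\mathbb EX=0$ and $\mathrm{Cov}(X)=I$. We put $\beta_s=\mathbb E\|X\|^s$ and write $\Phi$ and $\phi$ for the standard normal law and its density. For $\theta\in S^{n-1}$ let $F_\theta$ be the law of $\theta_1X_1+\dots+\theta_nX_n$. Finite signed measures are compared on the class $\mathfrak B$ of convex Borel sets:
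$$\Delta(F,H)=\sup_{B\in\mathfrak B}|F(B)-H(B)|.$$

For equal weights, Sazonov's theorem [14] gives $\Delta(F_\theta,\Phi)\le C(k)\beta_3/\sqrt n$, and lattice distributions show that this order is exact. Klartag and Sodin [11] found that, when $k=1$, most $\theta$ give the order $\beta_4/n$. They also gave explicit vectors with this property for all distributions at once, such as the normalization of $(1,\sqrt2,-1,-\sqrt2,\dots)$. Ayvazyan and Ulyanov [3] carried the bound for typical weights over to $\mathbb R^k$. For dependent summands, see [6] and [10].

To go below $1/n$, the normal law has to be corrected. Let $\kappa_\nu$ be the cumulants of $X$, and let $G_\lambda$ be the signed measure with density
$$\phi+\lambda\mathcal P\phi,\qquad \mathcal P=\sum_{|\nu|=4}\frac{\kappa_\nu}{\nu!}D^\nu. \tag{1.1}$$
Put $G=G_{3/n}$. Bobkov [5] for $k=1$, and Ayvazyan [2] for all $k$, proved that if the third moments of $X$ vanish, then
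$$\mathbb E_\theta\,\Delta(F_\theta,G)\le C(k)\frac{\beta_5}{n^{3/2}}, \tag{1.2}$$
where $\mathbb E_\theta$ is the average over the sphere. (In [2] the correction is printed with the opposite sign. The sign in (1.1) is the one that agrees with [5].)

The measure $G$ does not depend on $\theta$. We ask how far the average in (1.2) can be replaced by a supremum. For a linear subspace $L\subset\mathbb R^n$ define
$$\Delta_L(H)=\sup_{\theta\in L\cap S^{n-1}}\Delta(F_\theta,H),\qquad \Delta_L^*=\inf_H\Delta_L(H).$$
The infimum is over all finite signed measures, which may depend on $n$, on $L$ and on the law of $X$. Such families of weights arise in least squares: the normalized errors of all linear contrasts are the sums with $\theta$ in the column space of the design matrix. A proper subspace meets the sphere in a null set, so (1.2) says nothing about $\Delta_L(G)$.

Our first result is the example.

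**Theorem 1.** *For $1\le d\le n$ there is a $d$-dimensional subspace $L\subset\mathbb R^n$, depending only on $n$ and $d$, with the following property. If $d\le\sqrt n/20$, then for every $k$, every $s\in[4,6]$ and every distribution with $\beta_s<\infty$,*
$$\Delta_L(G)\le C(k)\,\beta_s\Big(n^{1-s/2}+(d/n)^{s/2}\Big). \tag{1.3}$$
*If $d>\sqrt n/20$, then $\Delta_L(G)\le C(k)\beta_4(d/n)^2$ whenever $\beta_4<\infty$.*

Neither Cramér's condition nor the vanishing of the third moments is assumed. The next theorem gives the matching lower bounds.

**Theorem 2.** *Let $L\subset\mathbb R^n$ be any subspace of dimension $d$. In* (a) *and* (b), *$s\in[4,6]$ and $c>0$ is an absolute constant.*

(a) *If $d^3\ge30n$, there is a symmetric distribution with $\beta_s\le C(k)$ for which $\Delta_L^*\ge c\,(d/n)^{s/2}$.*

(b) *For every $\theta\in S^{n-1}$ there is a symmetric distribution with $\beta_s\le C(k)$ for which $\Delta(F_\theta,G)\ge c\,n^{1-s/2}$.*

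(c) *For $4<r<6$ there is a symmetric distribution, depending only on $r$ and $k$, with $\beta_s<\infty$ for all $s<r$, such that $\Delta_L^*\ge c(r)(d/n)^{r/2}$ whenever $d\ge C(r)n^{2/r}$.*

(d) *Let $m\ge2$ be an integer, and let $X$ have $\beta_{2m}<\infty$ and a nonzero cumulant of order $2m$. If $d^m\ge2(2m-1)!!\,n$, then $\Delta_L^*\ge c_X(d/n)^m$, where $c_X>0$ depends only on $m$ and the law of $X$.*

**Corollary.** *Fix $k$. For $s\in[4,6]$, with the supremum over all distributions with $\beta_s<\infty$,*
$$\inf_{\dim L=d}\ \sup_X\frac{\Delta_L(G)}{\beta_s}\asymp
\begin{cases}n^{1-s/2}+(d/n)^{s/2},&1\le d\le\sqrt n/20,\\ (d/n)^2,&\sqrt{6n}\le d\le n.\end{cases} \tag{1.4}$$
*Further, fix $s\in[5,6]$ and a sufficiently large constant $C_0$. The largest dimension of a subspace such that $\Delta_L(G)\le C_0\beta_sn^{-3/2}$ for all these distributions has exact order $n^{1-3/s}$ as $n\to\infty$. The same is true with $\Delta_L^*$ in place of $\Delta_L(G)$.*

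Thus the bound in (1.2) holds in every direction of a subspace of dimension of order $n^{2/5}$, and no other correction allows a larger order. By part (c) with $r$ slightly above $5$, the exponent $2/5$ cannot be raised even if the constant may depend on the distribution.

Six moments allow dimension of order $\sqrt n$, and further moments add nothing. Indeed, let $X$ have independent symmetric $\pm1$ coordinates. By Theorem 1 and part (d), $\inf_L\Delta_L^*$ has order $(d/n)^3$ for $(30n)^{1/3}\le d\le\sqrt n/20$, and order $(d/n)^2$ for $d\ge\sqrt{6n}$. So the error jumps from $n^{-3/2}$ to $n^{-1}$ while $d$ changes by a constant factor. We do not locate the jump inside this window, and we do not claim that (d) is sharp for $m\ge4$.

Although (1.2) concerns typical directions, a typical subspace does not work.

**Theorem 3.** *Let $X$ have $\beta_5<\infty$ and a nonzero cumulant of order four. Let $L$ be uniformly distributed among the $d$-dimensional subspaces of $\mathbb R^n$. There is $c_X>0$, depending only on the law of $X$, such that*
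$$\Delta_L^*\ge c_X\sqrt d\;n^{-3/2}$$
*with probability tending to one as $d\to\infty$, uniformly in $n\ge d$.*

To our knowledge, uniform bounds of this kind on subspaces have not been obtained before. Their closest geometric counterparts are the almost Euclidean sections of $\ell_p^n$ of dimension $n^{2/p}$ (Figiel, Lindenstrauss and Milman [9]) and the isometric embeddings of Euclidean space into $\ell_4^n$ (König [12]). Our subspace has to be of both kinds at once. In addition, none of its vectors may produce a lattice effect.

## 2. Notation and auxiliary results

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm in $\ell_p$ or $L^p$, and $l_p(\theta)=\sum_j|\theta_j|^p$. The letters $C,c$ denote positive constants. They may depend on $k$ in Lemmas 2.3 and 2.4 and in the proof of Theorem 1; elsewhere any dependence is indicated. Note that $1\le\beta_4\le\beta_s$ for $s\ge4$, and $|\kappa_\nu|\le C\beta_4$ for $|\nu|=4$.

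We use two known facts. First, for convex $B\subset\mathbb R^k$ (see [4, Corollary 3.2]),
$$\Phi\{x:\operatorname{dist}(x,\partial B)\le\varepsilon\}\le C(k)\varepsilon. \tag{2.1}$$
Second, let $\Psi$ be a function of any number of independent uniform points of $S^{m-1}$, $m\ge2$, which is $1$-Lipschitz in the Euclidean metric of the product. The logarithmic Sobolev inequality on the sphere and its tensorization (see [13, Chapter 5]) give
$$\mathbb P(\Psi\ge\mathbb E\Psi+r)\le e^{-cmr^2},\qquad r>0. \tag{2.2}$$

Put $\zeta=e^{2\pi i/11}$ and $N=\lfloor n/11\rfloor$. For $z\in\mathbb C^N$, let $\theta(z)\in\mathbb R^n$ consist of the numbers
$$\theta_{a,j}=\sqrt{2/11}\,\operatorname{Re}(\zeta^jz_a),\qquad 1\le a\le N,\quad 0\le j\le10,$$
followed by $n-11N$ zeros. The binomial formula gives
$$\sum_j\theta_{a,j}^2=|z_a|^2,\qquad \sum_j\theta_{a,j}^4=\frac3{22}|z_a|^4,\qquad \sum_j\theta_{a,j}^3=\sum_j\theta_{a,j}^5=0. \tag{2.3}$$
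In particular, $z\mapsto\theta(z)$ is a real linear isometry. Regular polygons are a standard way to pass from complex to real designs. We take eleven vertices because of Lemma 2.2.

**Lemma 2.1.** *Let $N$ and $d$ be positive integers with $N\ge34d^2$. There is a subspace $V\subset\mathbb C^N$ of complex dimension $d$ such that every unit vector $z\in V$ satisfies*
$$\|z\|_4^4=\frac2N,\qquad \|z\|_s^s\le C\big(N^{1-s/2}+(d/N)^{s/2}\big),\quad 4\le s\le6. \tag{2.4}$$

**Proof.** The first step is the known construction of complex projective $2$-designs from Sidon sets; see Bodmann and Haas [7] and Arman, Bondarenko, Prymak and Radchenko [1].

There are integers $b_0,\dots,b_{d-1}\in[0,8d^2)$ such that $b_j+b_l$ determines the unordered pair $\{j,l\}$. For $d=1$ this is trivial. Otherwise, as in [8], take an odd prime $p\in[d,2d]$ and $b_j=2pj+(j^2\bmod p)$. Then $b_j+b_l$ determines $j+l$ and $j^2+l^2$ modulo $p$, and hence the pair.

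For $17d^2\le M\le34d^2$ put $Q=M-d\ge16d^2$, and define $T_M:\mathbb C^d\to\mathbb C^M$ by
$$T_Mu=\Big(\Big(\sum_ju_je^{2\pi ib_jx/Q}\Big)_{x=0}^{Q-1},\ Q^{1/4}u\Big).$$
The sums $b_j+b_l$ remain distinct modulo $Q$. By orthogonality of characters, the first $Q$ coordinates contribute $Q(2\|u\|^4-\|u\|_4^4)$ to $\|T_Mu\|_4^4$. Therefore
$$\|T_Mu\|^2=(Q+\sqrt Q)\|u\|^2\ge M\|u\|^2,\qquad \|T_Mu\|_4^4=2Q\|u\|^4\le2M\|u\|^4. \tag{2.5}$$
Each row of $T_M$ has squared length at most $6d$.

Next we join several rotated copies. Let $J=\lfloor N/(34d^2)\rfloor$ and write $N=M_1+\dots+M_{2J}$ with $17d^2\le M_1\le\dots\le M_{2J}\le34d^2$. For independent Haar unitary matrices $U_l$, set $Tu=(T_{M_l}U_lu)_{l\le2J}$. On $\mathbb C^N$ consider the norm
$$\|w\|_*=\inf\big\{N^{-1/6}\|w'\|_6+d^{-1/2}\|w''\|_4:\ w=w'+w''\big\}.$$

Fix a unit vector $u$. The points $v_l=U_lu$ are independent and uniform on $S^{2d-1}$, and $\mathbb E|\langle y,v_l\rangle|^6\le6\|y\|^6/d^3$. Hence $\mathbb E\|Tu\|_6^6\le CN$ and $\mathbb E\|Tu\|_*\le C$. For arbitrary vectors $v_l$, (2.5) gives
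$$\|(T_{M_l}v_l)_l\|_*\le d^{-1/2}\Big(68d^2\sum_l\|v_l\|^4\Big)^{1/4}\le3\Big(\sum_l\|v_l\|^2\Big)^{1/2}.$$
So (2.2) yields $\mathbb P(\|Tu\|_*\ge C+r)\le e^{-cdr^2}$. Take a union bound over a $1/2$-net of $S^{2d-1}$ with at most $5^{2d}$ points, with $r$ a large constant. This gives matrices $U_l$ for which $\|Tu\|_*\le C$ on the net, and hence, with a doubled constant, on the whole sphere. For $4\le s\le6$ we have $\|w'\|_s\le N^{1/s-1/6}\|w'\|_6$ and $\|w''\|_s\le\|w''\|_4$. Thus
$$\|Tu\|_s\le C(N^{1/s}+d^{1/2})\|u\|. \tag{2.6}$$

Finally, multiply the last $J$ blocks of $T$ by $\tau\in[0,1]$ and call the result $T^\tau$. By (2.5), the ratio $\|T^\tau u\|_4^4/\|T^\tau u\|^4$ does not depend on $u\ne0$ and is continuous in $\tau$. At $\tau=1$ it is at most $2/N$. At $\tau=0$ it is at least $2/N$ by the Cauchy–Schwarz inequality, because at most $N/2$ coordinates are nonzero. Choose $\tau$ for which the ratio equals $2/N$, and let $V$ be the range of $T^\tau$. The bound (2.6) persists, and
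$$\|T^\tau u\|^2\ge(M_1+\dots+M_J)\|u\|^2\ge N\|u\|^2/3.$$
This proves (2.4). $\square$

**Lemma 2.2.** *For every complex $w\ne0$,*
$$\delta:=\max_{0\le j\le10}\operatorname{dist}\big(\operatorname{Re}(\zeta^jw),\mathbb Z\big)\ge c\min\{|w|,|w|^{-1/4}\}.$$

**Proof.** We use Liouville's norm argument. We may assume $\delta<|w|/2$. Let $m_j$ be an integer nearest to $\operatorname{Re}(\zeta^jw)$, and put $\alpha_l=\sum_jm_j\zeta^{-jl}$ for $1\le l\le10$. These are the Galois conjugates of the algebraic integer $\alpha_1$.

The sum $\sum_j\operatorname{Re}(\zeta^jw)\zeta^{-jl}$ equals $11w/2$ for $l=1$, equals $11\bar w/2$ for $l=10$, and vanishes otherwise. It differs from $\alpha_l$ by at most $11\delta$. Hence $0<|\alpha_1|=|\alpha_{10}|<11|w|$, while $|\alpha_l|\le11\delta$ for the other eight indices. The product of all the $\alpha_l$ is a nonzero integer, so $1\le11^{10}|w|^2\delta^8$. $\square$

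In the next two lemmas $z\in\mathbb C^N$ is an arbitrary unit vector, $s\in[4,6]$, and
$$\eta=\beta_s\|z\|_s^s<\infty.$$
Let $\mu_a$ be the law of $\sum_j\theta_{a,j}X_{a,j}$, where the $X_{a,j}$ are independent copies of $X$. Let $\gamma_a$ be the centered normal law with covariance $|z_a|^2I$. Then $F_{\theta(z)}=\mu_1*\dots*\mu_N$ and $\Phi=\gamma_1*\dots*\gamma_N$. Fix a $C^\infty$ probability density $K$ supported in the unit ball, and put
$$K_\eta(x)=\eta^{-k}K(x/\eta),\qquad \|p\|_{(r)}=\sum_{|\alpha|\le r}\|D^\alpha p\|_1.$$

**Lemma 2.3.** *Let $\eta\le1$ and $p=\nu_1*\dots*\nu_N*K_\eta$. Suppose each $\nu_a$ is $\mu_a$ or $\gamma_a$, except that at most two factors may be omitted. Then $\|p\|_{(8)}\le C$.*

**Proof.** We bound the characteristic function through distances to the integers, as in [11, Section 5], where the idea is credited to Rudelson and Vershynin.

Let $f$ be the characteristic function of $X$, and let $\tilde X=X_1-X_2$. Put $h(v)=\min\{v^2,v^{-1/2}\}$, $h(0)=0$, and
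$$h_a(t)=\mathbb E\,h(|z_a\langle t,\tilde X\rangle|)\le\min\{1,\,2|z_a|^2\|t\|^2\}.$$
We have $|f(t)|^2\le\exp\{-\mathbb E(1-\cos\langle t,\tilde X\rangle)\}$ and $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$. Lemma 2.2 therefore gives $|\hat\mu_a(t)|\le e^{-ch_a(t)}$. Also $\hat\gamma_a(t)\le e^{-h_a(t)/4}$. Since $h_a\le1$, the omitted factors cost only a constant, and
$$|\hat p(t)|\le C|\hat K(\eta t)|\exp\Big\{-c\sum_ah_a(t)\Big\}. \tag{2.7}$$

Set $V_a=|z_a\langle t,\tilde X\rangle|/\|t\|$ and $v=8\eta^{1/4}$. Then $\sum_a\mathbb EV_a^2=2$ and $\sum_a\mathbb EV_a^s\le64\eta\le v^{s-2}$. Consequently $\sum_a\mathbb EV_a^2\,\mathbb I(V_a\le v)\ge1$, and
$$\sum_ah_a(t)\ge\min\big\{\|t\|^2,\ v^{-5/2}\|t\|^{-1/2}\big\}.$$
For $1\le\|t\|\le\eta^{-9/8}$ the right side is at least $c\|t\|^{1/18}$. For larger $t$ we have $\eta\|t\|\ge\|t\|^{1/9}$, and $\hat K$ decreases faster than any power. So (2.7) gives, for every $r>0$,
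$$|\hat p(t)|\le C(k,r)(1+\|t\|)^{-r}. \tag{2.8}$$

It remains to pass to $L^1$. Take a Schwartz function $\omega_0$ whose Fourier transform equals $1$ for $\|t\|\le1$ and $0$ for $\|t\|\ge2$. For $j\ge1$ put
$$\omega_j(x)=2^{jk}\omega_0(2^jx)-2^{(j-1)k}\omega_0(2^{j-1}x).$$
For $|\alpha|\le8$ we have $D^\alpha p=\sum_{j\ge0}q_j$, where $q_j=p*D^\alpha\omega_j$. By (2.8), $\|q_j\|_\infty\le C2^{-(5k+2)j}$. Since $p$ is a probability density with second moment at most $k+1$, we also have $\int\|x\|^2|q_j|\,dx\le C2^{8j}$. Splitting the integral of $|q_j|$ at $\|x\|=2^{5j}$ gives $\|q_j\|_1\le C2^{-2j}$. Summation over $j$ finishes the proof. $\square$

**Lemma 2.4.** *For $\theta=\theta(z)$ and $\lambda=l_4(\theta)$, one has $\Delta(F_\theta,G_\lambda)\le C\eta$.*

**Proof.** We use Lindeberg's replacement method, with the smoothness supplied by Lemma 2.3. By Hölder's inequality,
$$\beta_4\|z\|_4^4\le k^{(s-4)/(s-2)}\eta^{2/(s-2)}. \tag{2.9}$$
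If $\eta>1$, then $\Delta(F_\theta,G_\lambda)\le1+C\beta_4\lambda\le C\eta$. So assume $\eta\le1$.

Let $q=4$ if $s<5$, and $q=5$ otherwise. Put $\lambda_a=\frac3{22}|z_a|^4$, so that $\sum_a\lambda_a=\lambda$. By (2.3), the odd cumulants of $\mu_a$ of order at most $q$ vanish. Hence the moments of $\mu_a$ and $\gamma_a$ up to order $q$ agree, except that those of order four differ by $\lambda_a\kappa_\nu$.

The remainder of the Taylor expansion of $p(\cdot-y)$ of degree $q$ in $y$ has $L^1$ norm at most
$$C\|p\|_{(6)}\min\{\|y\|^q,\|y\|^{q+1}\}\le C\|p\|_{(6)}\|y\|^s.$$
The $s$-th absolute moments of $\mu_a$ and $\gamma_a$ are at most $C\beta_s|z_a|^s$. Thus, for smooth $p$,
$$\|(\mu_a-\gamma_a)*p-\lambda_a\mathcal Pp\|_1\le C\beta_s|z_a|^s\|p\|_{(6)}. \tag{2.10}$$
Expansions of degree three and one give in the same way
$$\|(\mu_a-\gamma_a)*p\|_1\le C\beta_4|z_a|^4\|p\|_{(4)},\qquad \|\gamma_a*p-p\|_1\le C|z_a|^2\|p\|_{(2)}. \tag{2.11}$$

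Let $p_a=\mu_1*\dots*\mu_{a-1}*\gamma_{a+1}*\dots*\gamma_N*K_\eta$. Then $(F_\theta-\Phi)*K_\eta=\sum_a(\mu_a-\gamma_a)*p_a$. By (2.10) and Lemma 2.3,
$$\Big\|(F_\theta-\Phi)*K_\eta-\sum_a\lambda_a\mathcal Pp_a\Big\|_1\le C\eta.$$
In $p_a$, replace the factors $\mu_b$ by $\gamma_b$ one at a time, and then insert $\gamma_a$. At each step the unchanged part is a density covered by Lemma 2.3. Since $\|\mathcal Pp\|_{(4)}\le C\beta_4\|p\|_{(8)}$, (2.11) gives
$$\|\mathcal Pp_a-\mathcal P\phi*K_\eta\|_1\le C\beta_4\big(\beta_4\|z\|_4^4+|z_a|^2\big).$$
Therefore
$$\|(F_\theta-G_\lambda)*K_\eta\|_1\le C\big(\eta+(\beta_4\|z\|_4^4)^2+\beta_4\|z\|_6^6\big)\le C\eta, \tag{2.12}$$
where the last step uses (2.9) and $s\le6$.

To remove the kernel, let $B\in\mathfrak B$. Write $B^\varepsilon$ and $B^{-\varepsilon}$ for its outer and inner parallel sets. Then
$$(F_\theta*K_\eta)(B^{-\eta})\le F_\theta(B)\le(F_\theta*K_\eta)(B^\eta).$$
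By (2.9), the density of $G_\lambda$ is bounded in absolute value by $Ce^{-\|x\|^2/4}$. After rescaling, (2.1) gives
$$|(G_\lambda*K_\eta)(B^{\pm\eta})-G_\lambda(B)|\le|G_\lambda|(B^{2\eta}\setminus B^{-2\eta})\le C\eta.$$
Together with (2.12), this proves the lemma. $\square$

The last two lemmas serve the lower bounds. The first is the classical obstruction to large Euclidean sections of $\ell_r^n$ (compare [9]). Below, $Z$ is a standard normal variable.

**Lemma 2.5.** *Let $\dim L=d$, and let $\sigma$ be the largest length of the orthogonal projection of a coordinate vector onto $L$. Then $\sqrt{d/n}\le\sigma\le1$, and some unit vector of $L$ has a coordinate equal to $\sigma$. For $r\ge2$, the mean of $l_r$ over $L\cap S^{n-1}$ is at most $\mathbb E|Z|^r\,n\,d^{-r/2}\sigma^r$.*

**Proof.** The squared lengths of the $n$ projections add up to $d$. Normalizing the longest projection gives the required unit vector. For a standard Gaussian vector $g$ in $L$, we have $\mathbb E\,l_r(g)\le n\sigma^r\mathbb E|Z|^r$ and $\mathbb E\|g\|^r\ge d^{r/2}$. It remains to use the independence of $\|g\|$ and $g/\|g\|$. $\square$

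**Lemma 2.6.** *Let $F,H$ be finite signed measures on $\mathbb R$ with Fourier transforms $p,q$. Suppose that on $[-1,1]$ these are $C^2$ functions with $|p-1|,|q-1|\le1/2$ and with the first two derivatives bounded by $4$. Then for every $\psi\in C^\infty$ supported in $[-1/2,1/2]$,*
$$\Big|\int(\log p-\log q)\psi\,dt\Big|\le C(\psi)\,\Delta(F,H).$$

**Proof.** Write $\log p-\log q=(p-q)w$, where $w=\int_0^1(vp+(1-v)q)^{-1}dv$. The functions $w,w',w''$ are bounded by an absolute constant. The integral in the statement equals $\int h\,d(F-H)$, where $h(x)=\int e^{itx}w(t)\psi(t)\,dt$. Two integrations by parts give $|h(x)|+|h'(x)|\le C(\psi)/(1+x^2)$. Hence
$$\Big|\int h\,d(F-H)\Big|\le\|h'\|_1\sup_x|(F-H)((-\infty,x])|\le C(\psi)\Delta(F,H).\qquad\square$$

Every probability law with mean zero and variance one satisfies these assumptions. Given a unit vector $u\in\mathbb R^k$, put
$$\Lambda(t)=\log\mathbb Ee^{it\langle X,u\rangle},\qquad A(y)=\int\Lambda(yt)\psi(t)\,dt,\qquad |t|,|y|\le1.$$
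Half-spaces are convex, and $\Delta(F_\theta,F_{\theta'})\le2\Delta_L^*$ for unit vectors $\theta,\theta'\in L$. For such vectors Lemma 2.6 gives
$$\Big|\sum_jA(\theta_j)-\sum_jA(\theta'_j)\Big|\le C(\psi)\,\Delta_L^*. \tag{2.13}$$

## 3. Proof of the main theorems

**Proof of Theorem 1.** We use throughout that $\Delta(G_\lambda,G)\le C\beta_4|\lambda-3/n|$.

Let $d\le\sqrt n/20$. Then $N\ge34d^2$. Take $V$ from Lemma 2.1, and let $L$ be any $d$-dimensional subspace of $\theta(V)$. By (2.3) and (2.4), every unit vector $\theta\in L$ has
$$l_4(\theta)=\frac3{11N}=\frac3n+O(n^{-2}).$$
Lemma 2.4 and (2.4) now give (1.3), since $\beta_4n^{-2}\le\beta_sn^{1-s/2}$.

Let $d>\sqrt n/20$. If $d\ge n/1000$, any subspace will do, because $\Delta(F_\theta,G)\le C\beta_4$. Otherwise put $d_0=\lfloor N/(68d)\rfloor$ and $J=\lceil d/d_0\rceil$. Then $1\le d_0\le d$, $d_0\ge cn/d$ and $34d_0^2J\le N$.

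Place $J$ copies of the $d_0$-dimensional subspace of $\mathbb C^{34d_0^2}$ from Lemma 2.1 on disjoint sets of coordinates of $\mathbb C^N$. Their direct sum $V$ has dimension at least $d$. Its unit vectors satisfy $\|z\|_4^4\le1/(17d_0^2)\le C(d/n)^2$. Take a $d$-dimensional $L\subset\theta(V)$, apply Lemma 2.4 with $s=4$, and note that $1/n\le400(d/n)^2$. $\square$

**Proof of Theorem 2.** Let $\chi$ be an even $C^\infty$ probability density supported in $[-t_0,t_0]$, $t_0\le1/2$, with $\hat\chi\ge0$. A convolution square has this property. We take $t_0=1/2$ in (a) and (c).

In (a)–(c), let $X=(\xi,Z_2,\dots,Z_k)$ have independent coordinates, with the $Z_j$ standard normal. Take $u=e_1$ and $\psi=\chi^{(6)}$. This function is orthogonal to all polynomials of degree at most five. Moreover,
$$\int\cos(yt)\psi(t)\,dt=-W(y),\qquad W(y)=y^6\hat\chi(y)\ge0,\qquad (1-y^2/8)y^6\le W(y)\le y^6.$$

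(a) For $0<\sigma\le1$ define $\xi$ by
$$\Lambda(t)=-\tfrac12(1-\sigma^{s-2})t^2+\sigma^s\big(\cos(t/\sigma)-1\big). \tag{3.1}$$
Thus $\xi$ is a normal variable plus $\Pi$ independent symmetric jumps $\pm1/\sigma$, where $\Pi$ is Poisson with mean $\sigma^s$. It has variance one. Since $\sigma^{-s}\mathbb E\Pi^s\le C$, we have $\beta_s\le C(k)$. For this law $A(y)=-\sigma^sW(y/\sigma)$.

Take $\sigma$ from Lemma 2.5. There are unit vectors $\theta,\theta'\in L$ such that $\theta$ has a coordinate equal to $\sigma$ and $l_6(\theta')\le15nd^{-3}\sigma^6\le\sigma^6/2$. Then
$$\sum_jW(\theta_j/\sigma)\ge\frac78,\qquad \sum_jW(\theta'_j/\sigma)\le\frac12.$$
By (2.13), $\Delta_L^*\ge c\sigma^s\ge c(d/n)^{s/2}$.

(b) Let $\sigma$ run over those numbers $1,\frac12,\frac14,\dots$ that exceed $1/(2\sqrt n)$. Let $n_\sigma$ count the indices with $\sigma/2<|\theta_j|\le\sigma$. Then
$$\frac34\le\sum_\sigma n_\sigma\sigma^2\le32\,n^{s/2-1}\max_\sigma n_\sigma\sigma^s.$$
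Use the law (3.1) with a maximizing $\sigma$. Let $p,q$ be the Fourier transforms of the first marginals of $F_\theta$ and $G$. We have
$$\Big|\int\psi\log p\,dt\Big|=\sigma^s\sum_jW(\theta_j/\sigma)\ge c_1n^{1-s/2},$$
where $c_1>0$ does not depend on $t_0$.

On the other hand, $q(t)=e^{-t^2/2}(1+bt^4)$ with $b=\sigma^{s-4}/(8n)\le1/8$, and this function satisfies the assumptions of Lemma 2.6. The power series of the logarithm gives $|(\log q)^{(6)}(t)|\le Cb^2t^2$ for $|t|\le1/2$. Hence $|\int\psi\log q\,dt|\le Ct_0^2n^{-2}$. For a small absolute $t_0$, this is at most $\frac12c_1n^{1-s/2}$. Lemma 2.6 gives (b).

(c) Let $\xi$ be the symmetric compound Poisson variable with
$$\Lambda(t)=(r-2)\int_1^\infty(\cos tx-1)\,x^{-r-1}dx.$$
It has variance one and finite moments of all orders below $r$. Here
$$-A(y)=(r-2)|y|^r\int_{|y|}^\infty W(x)x^{-r-1}dx.$$
The integrand is nonnegative and is positive on $[1,2]$. It is integrable on $(0,\infty)$, since $r<6$ and $\hat\chi$ decreases rapidly. So $c(r)|y|^r\le-A(y)\le C(r)|y|^r$ for $|y|\le1$. Choose $\theta$ and $\theta'$ by Lemma 2.5 as in (a), now with exponent $r$. The left side of (2.13) is at least $\sigma^r\big(c(r)-C(r)nd^{-r/2}\big)$, which proves (c).

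(d) Choose $u$ so that the cumulant $\kappa$ of order $2m$ of $\langle X,u\rangle$ is nonzero, and take $\psi=\chi^{(2m)}$. Then
$$A(y)=y^{2m}\int\Lambda^{(2m)}(yt)\chi(t)\,dt. \tag{3.2}$$
The function $\Lambda^{(2m)}$ is continuous and equals $(-1)^m\kappa$ at zero. For small $t_0$, depending on $m$ and the law, we therefore have $|A(y)-(-1)^m\kappa y^{2m}|\le\frac14|\kappa|y^{2m}$ on $[-1,1]$.

Lemma 2.5 and the assumption on $d$ provide unit vectors $\theta,\theta'\in L$ with $l_{2m}(\theta)\ge\sigma^{2m}\ge2l_{2m}(\theta')$. The left side of (2.13) is at least
$$|\kappa|\Big(\frac34l_{2m}(\theta)-\frac54l_{2m}(\theta')\Big)\ge\frac{|\kappa|}8\Big(\frac dn\Big)^m.\qquad\square$$

**Proof of the Corollary.** The upper bounds in (1.4) follow from Theorem 1. The first lower bound follows from (a) and (b); when $d^3<30n$, part (b) suffices because $(d/n)^{s/2}\le30n^{1-s/2}$. The second follows from (d) with $m=2$ and independent $\pm1$ coordinates.

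For $s\in[5,6]$, Theorem 1 with $d=\lfloor n^{1-3/s}/20\rfloor$ gives $\Delta_L^*\le\Delta_L(G)\le C(k)\beta_sn^{-3/2}$. Conversely, suppose $\Delta_L^*\le C_0\beta_sn^{-3/2}$ for all distributions. By (a), either $d^3<30n$ or $(d/n)^{s/2}\le C(k)C_0n^{-3/2}$. In both cases $d=O(n^{1-3/s})$. $\square$

**Proof of Theorem 3.** Use (3.2) with $m=2$. Since $\beta_5<\infty$, we have $|A(y)-\kappa y^4|\le C_X|y|^5$. By (2.13), for all unit vectors $\theta',\theta''\in L$,
$$\Delta_L^*\ge c_X|l_4(\theta')-l_4(\theta'')|-C_X\big(l_5(\theta')+l_5(\theta'')\big). \tag{3.3}$$

Generate $L$ as $\mathbb R\theta\oplus L'$, where $\theta$ is uniform on $S^{n-1}$ and $L'$ is a uniform $(d-1)$-dimensional subspace of $\theta^\perp$. The vector $h=(\theta_j^3-l_4(\theta)\theta_j)_{j\le n}$ lies in $\theta^\perp$. Writing $\theta$ as a normalized Gaussian vector, we see from the law of large numbers that, as $n\to\infty$,
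$$n^2\|h\|^2=n^2l_6(\theta)-(nl_4(\theta))^2\to15-9=6$$
in probability. In the same way, $n^{3/2}l_5(\theta)$ and $n^{3/2}l_5(h/\|h\|)$ are bounded in probability.

Let $v$ be the normalized projection of $h$ onto $L'$. Then
$$v=\rho\,h/\|h\|+\sqrt{1-\rho^2}\,w,$$
where $\rho\|h\|$ is the length of that projection. Given $\theta$, the vector $w$ may be taken uniform on the unit sphere of $\{\theta,h\}^\perp$, by rotation invariance. Lemma 2.5 gives $\mathbb E\,l_5(w)\le Cn^{-3/2}$. The variable $\rho^2$ has a beta distribution (degenerate if $d=n$) with mean $(d-1)/(n-1)$ and variance at most $2(\mathbb E\rho^2)^2/(d-1)$. Hence, with probability tending to one as $d\to\infty$, uniformly in $n\ge d$,
$$\rho\|h\|\ge\sqrt d\;n^{-3/2},\qquad l_5(\theta)+l_5(v)\le d^{1/4}n^{-3/2}.$$

The function $\alpha\mapsto l_4(\theta\cos\alpha+v\sin\alpha)$ is a trigonometric polynomial of degree at most four. Its derivative at zero is $4\langle h,v\rangle=4\rho\|h\|$. By Bernstein's inequality, its maximum and minimum differ by at least $2\rho\|h\|$. On the same circle, $l_5\le Cd^{1/4}n^{-3/2}$. Applying (3.3) at the points of maximum and minimum gives
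$$\Delta_L^*\ge\big(c_X\sqrt d-C_Xd^{1/4}\big)n^{-3/2},$$
and the theorem follows. $\square$

## References

1. A. Arman, A. Bondarenko, A. Prymak, D. Radchenko, *A construction of spherical 5-designs with $O(d^2)$ points*, arXiv:2606.01376.
2. S. A. Ayvazyan, *On short Edgeworth expansions for weighted sums of random vectors*, arXiv:2312.14696.
3. S. A. Ayvazyan, V. V. Ulyanov, *A multivariate CLT for "typical" weighted sums with rate of convergence of order $O(1/n)$*, arXiv:2112.05815.
4. R. N. Bhattacharya, R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.
5. S. G. Bobkov, *Edgeworth corrections in randomized central limit theorems*, Lecture Notes in Math. 2256 (2020), 71–97.
6. S. G. Bobkov, G. P. Chistyakov, F. Götze, *Asymptotic expansions and two-sided bounds in randomized central limit theorems*, Lecture Notes in Math. 2327 (2023), 67–128.
7. B. G. Bodmann, J. Haas, *Achieving the orthoplex bound and constructing weighted complex projective 2-designs with Singer sets*, Linear Algebra Appl. 511 (2016), 54–71.
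8. P. Erdős, P. Turán, *On a problem of Sidon in additive number theory, and on some related problems*, J. London Math. Soc. 16 (1941), 212–215.
9. T. Figiel, J. Lindenstrauss, V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math. 139 (1977), 53–94.
10. B. Klartag, *Revisiting the Bobkov–Chistyakov–Götze theorem on approximately Gaussian marginals*, arXiv:2610.16740.
11. B. Klartag, S. Sodin, *Variations on the Berry–Esseen theorem*, Theory Probab. Appl. 56 (2012), 403–419.
12. H. König, *Isometric imbeddings of Euclidean spaces into finite dimensional $l_p$-spaces*, Banach Center Publ. 34 (1995), 79–87.
13. M. Ledoux, *The Concentration of Measure Phenomenon*, Amer. Math. Soc., 2001.
14. V. V. Sazonov, *On the multi-dimensional central limit theorem*, Sankhyā Ser. A 30 (1968), 181–204.
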